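\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{assumption}{Assumption}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\LR}{\mathrm{LR}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{Mixed normality and chi-squared tests for cointegration of any order with known Jordan structure}
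\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gaussian likelihood inference on the polynomial cointegrating relations of a vector autoregression. The only non-stable root is $z=1$, and its Jordan structure is arbitrary but known. The errors are i.i.d.\ with finite variance, and an additive polynomial trend is allowed. Already the $I(2)$ model is known not to be locally asymptotically mixed normal. We show that at every order of integration the limit is a transformation model for a nilpotent group. It follows that the error of the maximum likelihood estimator, written in the estimated basis of relations, is jointly mixed normal, with the observed information as conditional precision. The likelihood ratio test of a smooth hypothesis is asymptotically chi-squared at a regular point whenever the leading terms of the tangent space are closed under multiplication. Regular points are open and dense in the hypothesis. The closure condition holds there for all linear restrictions on the normalized relations, and for all smooth restrictions on the stationary relations or on one cointegrating space. Examples show that neither condition can be dropped.
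\end{abstract}

\section{Introduction}
Cointegration analysis starts from a vector autoregression in $m$ variables,
$$A(L)y_t=\epsilon_t,\qquad A(z)=I-\sum_{i=1}^p\Phi_iz^i,$$
where $\det A$ vanishes at $z=1$ and nowhere else in the closed unit disk. Put $w=1-z$, so that $w$ corresponds to $\Delta=1-L$. The local Smith form at $z=1$ is
\begin{equation}\label{eq:smith}
A=E\,w^{\lambda}\,U,\qquad w^\lambda=\diag(w^{\lambda_1},\dots,w^{\lambda_m}),\qquad 0\le\lambda_1\le\dots\le\lambda_m=d,
\end{equation}
with $E$ and $U$ finite and invertible at $z=1$. The positive $\lambda_i$ are the sizes of the Jordan blocks of the companion matrix at the eigenvalue one, and $y_t$ is $I(d)$. The objects of interest are the row polynomials $b$ that make $b(L)y_t$ stationary. We call them the \emph{relations}.

For $d=1$, the maximum likelihood estimator of the relations is asymptotically mixed normal, and likelihood ratio tests on them are asymptotically $\chi^2$ \cite{J91,P91}. For $d=2$ the argument behind these facts breaks down, because the limiting information is not ancillary \cite{B00}. We ask what remains true for $d\ge2$.

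Our starting point is the work of Nguyen \cite{N19} on lag regressions with a nilpotent Jordan state matrix. He writes their likelihood as a ratio of determinants on a vector bundle over a flag manifold. He names Johansen's theory as a motivation, and leaves integrated processes open. If lags are replaced by differences, his ratio becomes the likelihood of the $I(d)$ model and his bundle becomes the space of relations. The bundle has charts that are nilpotent groups. We show that such a group acts on the Brownian paths that appear in the limit, and that this action can take the place of the conditioning argument used for $d=1$. Table~\ref{tab} compares the two settings.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & $I(1)$, rank $r$ & General $\lambda$\\
\hline
Space of relations & Grassmannian & vector bundle $\cK$\\
Dimension & $r(m-r)$ & $N=\sum_{i<j}(\lambda_j-\lambda_i)$\\
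Normalized relations & matrices $\beta$, under addition & group $\cU=I+\fn$\\
Rates & $T$ & $T,T^2,\dots,T^{d-\lambda_1}$\\
Mixed normal error & $\hat\beta-\beta_0$ & $(\hat g-g_0)\hat g^{-1}$\\
Conditioning variable & common trends & fitted residual path\\
Local $\chi^2$ hypotheses & subspaces & subalgebras of $\fn$\\
\hline
\end{tabular}
\caption{The $I(1)$ model and the general model.}\label{tab}
\end{table}

We take $\lambda$ as known, $p\ge d$, and the errors i.i.d.\ with finite variance. The results are as follows.
\begin{itemize}
\item The error $(\hat g-g_0)\hat g^{-1}$ of the maximum likelihood estimator of the normalized relations is asymptotically mixed normal, jointly in all its entries (Theorem~\ref{th:mn}).
\item The likelihood ratio statistic of a smooth hypothesis has an explicit limit at each regular point. Such points form an open dense subset of the hypothesis. The limit is $\chi^2$ if the leading terms of the tangent space are closed under multiplication (Theorem~\ref{th:lr}).
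\item At regular points this closure is automatic for linear restrictions, including restrictions across equations, and for arbitrary smooth restrictions on the stationary relations or on one cointegrating space (Theorem~\ref{th:cases}).
\item Neither regularity nor closure can be dropped. Without closure, the asymptotic size of the $\chi^2$ test can be arbitrarily close to one (Section~\ref{sec:ex}).
\end{itemize}

The closest earlier work concerns $d=2$. Johansen \cite{J97} derived the limit law of the estimator, and found that it is not always mixed Gaussian. Boswijk \cite{B00} and Johansen \cite{J06} gave a sufficient condition for $\chi^2$ inference, and the latter verified it for several hypotheses. Boswijk \cite{B10} proved the conjecture that the estimator of the multicointegration coefficient is mixed normal. For general $d$, the algebra of the relations is developed in \cite{BW12,FP19}. Stock and Watson \cite{SW93} introduced the triangular form that we use, and obtained $\chi^2$ Wald tests of certain linear restrictions from lead and lag regressions. To our knowledge, joint mixed normality and the closure criterion are new even for $d=2$.

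Two of our tools are adapted from elsewhere. Proposition~\ref{pr:group} is the conditioning argument of Fisher \cite{F34} for transformation models; see also \cite{BN83}. Proposition~\ref{pr:cone} is a version of the blow-up theorem for submanifolds of stratified groups \cite{MV08}. We prove both in the form needed here.

\section{Review of the $I(1)$ and $I(2)$ models}\label{sec:review}
Write $y^{(j)}$ for the block of variables with $\lambda_i=j$. For $d=1$, after a normalization, the series $y^{(0)}_t+\beta y^{(1)}_t$ and $\Delta y^{(1)}_t$ are stationary. In the limit, $T(\hat\beta-\beta_0)$ is the coefficient in a regression of a white noise on an independent Brownian motion. Given that Brownian motion, it is normal.

For $d=2$ the stationary series are
\begin{equation}\label{eq:I2}
y^{(0)}_t+a\,y^{(1)}_t+c\,y^{(2)}_t+\eta\,\Delta y^{(2)}_t,\qquad
\Delta\bigl(y^{(1)}_t+b\,y^{(2)}_t\bigr),\qquad \Delta^2y^{(2)}_t .
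\end{equation}
The noise that drives the error of $\hat b$ is also, once cumulated, a regressor in the first equation. Conditioning on the regressors therefore fixes $\hat b$, and does not give a joint normal law.

The filter in \eqref{eq:I2} is $g\,w^\lambda$, where
$$g=\begin{bmatrix}I&aw^{-1}&\eta w^{-1}+cw^{-2}\\0&I&bw^{-1}\\0&0&I\end{bmatrix}.$$
These matrices form a group. The scaled coefficients of $(\hat g-g_0)\hat g^{-1}$ are
\begin{equation}\label{eq:I2err}
T(\hat a-a_0),\quad T(\hat b-b_0),\quad T(\hat\eta-\eta_0),\quad
T^2\bigl(\hat c-c_0-(\hat a-a_0)\hat b\bigr).
\end{equation}
The usual local parametrization has $b_0$ in place of $\hat b$ in the last entry. The difference is $T^2(\hat a-a_0)(\hat b-b_0)$, which does not vanish in the limit. We will see that the four blocks in \eqref{eq:I2err} are jointly mixed normal.

\section{The space of relations}
Let $\cO$ be the ring of real rational functions with no pole at $z=1$. Elements of $\cO^m$ are rows, and $e_1,\dots,e_m$ are the unit rows. Define
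$$M(A)=\cO^mA=\cO^mw^\lambda U.$$
A row polynomial $b$ lies in $M(A)$ exactly when $bA^{-1}$ has no pole at $z=1$, that is, when $b$ is a relation. More generally, $b(L)y_t$ is integrated of order at most $j$ exactly when $w^jb\in M(A)$. So $M=M(A)$ also determines the \emph{cointegrating spaces}
$$V_j(M)=\{b(1):\ b\in\cO^m,\ w^jb\in M\},\qquad 0\le j<d .$$
Here and below, $b(1)$ is the value at $z=1$. For $d=2$, $V_0$ and $V_1$ correspond to Johansen's $\beta$ and $\tau$.

Fix $\lambda$, and let $\cK$ be the set of all modules $\cO^mw^\lambda U$ with $U\in GL_m(\cO)$. Each of them contains $w^d\cO^m$ and has codimension $n=\sum\lambda_i$ in $\cO^m$. Thus $\cK$ is a subset of a Grassmannian of $\cO^m/w^d\cO^m\cong\mathbb R^{md}$.

Let $\fn_k$ be the space of matrices $X_kw^{-k}$, with $X_k$ constant and $(X_k)_{ij}=0$ unless $\lambda_j-\lambda_i\ge k$. Put
$$\fn=\bigoplus_{k\ge1}\fn_k,\qquad \cU=I+\fn,\qquad N=\dim\fn=\sum_{i<j}(\lambda_j-\lambda_i).$$
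Since $\fn_j\fn_k\subset\fn_{j+k}$, the space $\fn$ is a nilpotent algebra and $\cU$ is a group. For real $T>0$, let $\delta_T$ multiply the coefficient of $w^{-k}$ by $T^k$. It is an automorphism of $\fn$ and of $\cU$. For $g\in\cU$ put
$$P_g=g\,w^\lambda,\qquad M(g)=\cO^mP_g .$$
The matrix $\tilde g=w^{-\lambda}gw^\lambda$ is polynomial and unipotent. As $P_g=w^\lambda\tilde g$, we have $M(g)\in\cK$. Finally, let
$$\cC=\operatorname{span}\{w^ae_j:0\le a<\lambda_j\},\qquad
\cY=\cC w^{-\lambda}=\operatorname{span}\{w^{-k}e_j:1\le k\le\lambda_j\}.$$

\begin{proposition}\label{pr:chart}
For every $g\in\cU$ we have $\cC=\cY P_g$ and $\cO^m=M(g)\oplus\cC$. The map $g\mapsto M(g)$ is an analytic bijection, with analytic inverse, onto the open subset $\{M:M\cap\cC=0\}$ of $\cK$. Every $M\in\cK$ lies in this subset after a constant invertible change of the variables $y_t$.
\end{proposition}
\begin{proof}
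The definition of $\fn$ gives $\cY\fn\subset\cY$. Hence $\cY g=\cY$ and $\cY P_g=\cC$. Since $\cY\cap\cO^m=0$, we get $\cC\cap M(g)=0$. The sum is $\cO^m$ because $\dim\cC=n$.

Conversely, let $M\in\cK$ with $M\cap\cC=0$. The monomials spanning $\cC$ form a basis of $\cO^m/M$. The subspace $w^k(\cO^m/M)$ has dimension $\sum_j\max(\lambda_j-k,0)$, so the monomials $w^ae_j$ with $k\le a<\lambda_j$ form a basis of it. Taking $k=\lambda_i$, we find unique numbers $c_{ija}$ with
$$w^{\lambda_i}e_i+\sum_j\sum_{\lambda_i\le a<\lambda_j}c_{ija}w^ae_j\in M .$$
These are the rows of a matrix $P_g$. Thus $M(g)\subset M$, and the codimensions agree. The $c_{ija}$ are entries of the projection onto $\cC$ along $M$, up to sign, so they are analytic in $M$.

For the last claim, let $M=\cO^mw^\lambda U$. After replacing $y_t$ by $U(1)y_t$ we have $U(1)=I$. The lowest order term $cw^k$ of a nonzero $bw^\lambda U\in M$ is then that of $bw^\lambda$, so $c_j=0$ when $\lambda_j>k$. For an element of $\cC$, $c_j=0$ when $\lambda_j\le k$. Hence $M\cap\cC=0$.
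\end{proof}

So $\cK$ is an analytic manifold of dimension $N$. We call a choice of variables as in the proposition a \emph{normalization}, and identify $g$ with $M(g)$. Note that $P_g^{-1}=w^{-\lambda}g^{-1}$ is a polynomial in $w^{-1}$. Therefore, if a polynomial matrix $A$ has its rows in $M(g)$, then $AP_g^{-1}$ is a polynomial of degree at most $\deg A$.

\section{The likelihood function}
The following assumption holds throughout.
\begin{assumption}
The data satisfy $A_0(L)(y_t-\mu_0(t))=\epsilon_t$ for $1\le t\le T$, with fixed initial values. The $\epsilon_t$ are i.i.d.\ with mean zero and finite covariance $\Omega>0$. The trend $\mu_0$ is a vector polynomial of degree less than $l$; for $l=0$ it is zero. We have $A_0(0)=I$ and $\deg A_0\le p$. The only zero of $\det A_0$ in $|z|\le1$ is $z=1$, with exponents $\lambda$ in \eqref{eq:smith}. The numbers $l,p,\lambda$ are known, and $p\ge d$.
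\end{assumption}
The additive trend with $d=l=2$ is the specification of \cite{RKJ99}. We fix a normalization in which $M_0=M(A_0)=M(g_0)$, and put
$$P_0=P_{g_0},\qquad E_0=A_0P_0^{-1},\qquad \Sigma^{-1}=E_0(1)'\Omega^{-1}E_0(1).$$
The polynomial $E_0$ is invertible on $|z|\le1$, since $\det E_0=w^{-n}\det A_0$.

Let $\cP(M)$ be the affine space of polynomial matrices $A$ with $A(0)=I$, $\deg A\le p$, and rows in $M$. Let $\hat\Omega(A,\mu)$ be the sample second moment matrix of the residuals $A(L)(y_t-\mu(t))$. Up to a constant, the Gaussian profile log-likelihood of $M$ is $-\frac T2\log\cR_T(M)$, where
$$\cR_T(M)=\inf\{\det\hat\Omega(A,\mu):\ A\in\cP(M),\ \deg\mu<l\}.$$

For $l=0$ this is the function studied in \cite{N19}. Indeed, write the autoregression as
$$\Delta^dy_t=\sum_{j<d}\Pi_j\Delta^jy_{t-1}+\sum_{i=1}^{p-d}\Xi_i\Delta^dy_{t-i}+\epsilon_t .$$
Then $A\in\cP(M)$ means that the rows of $\sum_j\Pi_jw^j$ lie in $M/w^d\cO^m$. A basis of this space consists of the rows $w^ae_iU$ with $\lambda_i\le a<d$, truncated at $w^d$. Their coefficients form Nguyen's matrix $\kappa(G)$, for Jordan blocks of sizes $d-\lambda_i$, with $G$ made of Taylor coefficients of $U$. By \cite[Theorem 1]{N19},
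$$\cR_T(M)=\det S_{00}\;\frac{\det\bigl(\kappa(G)[S_{11}-S_{10}S_{00}^{-1}S_{01}]\kappa(G)'\bigr)}{\det\bigl(\kappa(G)S_{11}\kappa(G)'\bigr)} .$$
Here $S_{ij}$ are the moment matrices of $\Delta^dy_t$ and $(\Delta^jy_{t-1})_{j<d}$, corrected for the lags of $\Delta^dy_t$. This formula serves for computation, and the proofs below do not depend on it.

\section{Invariance of the limit model}\label{sec:limit}
We first study the limit on its own. For a function $f$ on $[0,1]$, let $Jf(s)=\int_0^sf$. We let $w^{-1}$ act as $J$, so that $Xf=\sum_kX_kJ^kf$ for $X\in\fn$.

Let $\cT$ be the space of vector polynomials $\pi$ with $\deg\pi_i<l-\lambda_i$, where $\pi_i=0$ if $\lambda_i\ge l$. Then $\fn\cT\subset\cT$. So $\fg=\fn\oplus\cT$ is a nilpotent algebra under the product
$$(X,\pi)(\tilde X,\tilde\pi)=(X\tilde X,X\tilde\pi).$$
For $\xi=(X,\pi)\in\fg$ define the drift
$$\xi[f]=\sum_kX_kJ^{k-1}f+\pi .$$
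The group $\cG=I+\fg$ acts on paths by $(I+\xi)f=f+J\xi[f]$. We also write its elements as pairs $(g,\pi)$, which act by $f\mapsto gf+J\pi$.

Let $\cW$ be the set of continuous paths with $f(0)=0$ that have two properties. First, the left-point dyadic Riemann sums for $\int f\,df'$ converge. Second, $b(J)f$ is not a polynomial for any nonzero row polynomial $b$. The set $\cW$ is invariant under $\cG$: the action adds a $C^1$ path to $f$, and it replaces $b$ by $bg$ up to a polynomial term.

Let $B$ be a Brownian motion with covariance $\Sigma$. It lies in $\cW$ almost surely. The Riemann sums converge almost surely to the It\^o integral. If $b(J)B$ were a polynomial, differentiation would show that a nonzero linear combination of the components of $B$ is $C^1$. This contradicts the fact that $B$ has quadratic variation $\Sigma>0$.

For $f\in\cW$ put
$$Q_f(\xi)=\int_0^1\xi[f]'\Sigma^{-1}\xi[f]\,ds,\qquad
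Z_f(I+\xi)=2\int_0^1\xi[f]'\Sigma^{-1}df+Q_f(\xi).$$
The quadratic form $Q_f$ is positive definite on $\fg$. Expanding the square gives
\begin{equation}\label{eq:cocycle}
Z_f(h_2h_1)=Z_f(h_1)+Z_{h_1f}(h_2),\qquad h_1,h_2\in\cG .
\end{equation}
The drift is adapted and has linear growth in the path. So Girsanov's theorem applies, by \cite[Corollary 3.5.16]{KS91}, and for measurable $F\ge0$ it gives
\begin{equation}\label{eq:girsanov}
\mathbb E\,F(B)=\mathbb E\bigl[F(hB)\,e^{-Z_B(h)/2}\bigr],\qquad h\in\cG .
\end{equation}

\begin{proposition}\label{pr:group}
Let $\fs$ be a subalgebra of $\fg$ and $\cS=I+\fs$. Let $\hat h$ minimize $Z_B$ on $\cS$, and put $r=\hat hB$.
\begin{enumerate}
\item Given $r$, the vector $\hat h^{-1}-I$ is centered normal on $\fs$ with precision $Q_r$.
\item If $\fs_1\supset\fs$ is another subalgebra and $\cS_1=I+\fs_1$, then $\min_{\cS}Z_B-\min_{\cS_1}Z_B$ is $\chi^2$ with $\dim\fs_1-\dim\fs$ degrees of freedom.
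\end{enumerate}
\end{proposition}
\begin{proof}
The set $\cS$ is a group. Lebesgue measure on it is invariant under translations and under inversion, because the derivatives of these maps are unipotent up to sign.

Define $\hat h(f)$ and $r(f)$ in the same way for every $f\in\cW$. Put $\omega=\hat h^{-1}$, so that $f=\omega r$. By \eqref{eq:cocycle}, for $h\in\cS$,
$$\omega(hf)=h\,\omega(f),\qquad r(hf)=r(f),\qquad Z_f(h)=Z_r(h\omega)-Z_r(\omega).$$
In particular $Z_r$ is minimized on $\cS$ at $I$. Hence $Z_r(I+\xi)=Q_r(\xi)$ for $\xi\in\fs$. Let $\phi_r$ be the normal density on $\cS$ proportional to $e^{-Z_r/2}$. Then $e^{-Z_f(h)/2}=\phi_r(h\omega)/\phi_r(\omega)$.

Take a measurable $\Psi\ge0$ and apply \eqref{eq:girsanov} to $F=\Psi(r,\omega)\phi_r(h^{-1}\omega)$. This gives
$$\mathbb E\bigl[\Psi(r,\omega)\,\phi_r(h^{-1}\omega)\bigr]=\mathbb E\bigl[\Psi(r,h\omega)\,\phi_r(h\omega)\bigr].$$
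Integrating over $h\in\cS$, we obtain
$$\mathbb E\,\Psi(r,\omega)=\mathbb E\int_{\cS}\Psi(r,h)\phi_r(h)\,dh,$$
which is the first claim.

It follows that $-\min_{\cS}Z_B=Q_r(\omega-I)$ is $\chi^2_{\dim\fs}$ and independent of $r$. By \eqref{eq:cocycle},
$$\min_{\cS}Z_B-\min_{\cS_1}Z_B=-\min_{\cS_1}Z_r,$$
which is a function of $r$. The sum of these two independent variables is $-\min_{\cS_1}Z_B$. This is $\chi^2_{\dim\fs_1}$, by the same argument applied to $\fs_1$. Dividing Laplace transforms gives the second claim.
\end{proof}

The trend is a nuisance parameter, so we put
$$\bar Z(g)=\min_{\pi\in\cT}Z_B(g,\pi),\qquad \cI_f(X)=\min_{\pi\in\cT}Q_f(X,\pi).$$
Let $\hat\gamma$ minimize $\bar Z$ on $\cU$. Since $Z_B$ is quadratic and $\fn\cT\subset\cT$,
\begin{equation}\label{eq:profile}
\bar Z(\gamma)-\bar Z(\hat\gamma)=\cI_B(\gamma-\hat\gamma),\qquad \cI_{(g,\pi)f}(X)=\cI_f(Xg).
\end{equation}

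\section{The maximum likelihood estimator}\label{sec:mle}
We now connect the sample to the limit. Subtracting $\mu_0$ from the data does not change $\cR_T$, so we take $\mu_0=0$. Set $y_t=0$ for $t\le-p$, so that $\Delta^{-1}$ is a cumulative sum. The series $u_t=P_0(L)y_t$ satisfies the stable autoregression $E_0(L)u_t=\epsilon_t$ for $t\ge1$.

Let the rows of $K$ be a basis of the polynomials of degree less than $p$ in $M_0$. Then $K(L)y_t$ is a finite moving average of $u_t$. By Proposition~\ref{pr:chart} and $p\ge d$, each $A$ with $A(0)=I$ and $\deg A\le p$ has a unique representation
\begin{equation}\label{eq:coord}
A=A_0+z(YP_0+DK),
\end{equation}
where $D$ is constant and $Y=\sum_kY_kw^{-k}$ has rows in $\cY$. With $\rho=-A(L)\mu$, the residual is
$$\epsilon_t+\sum_kY_k\Delta^{-k}u_{t-1}+\rho(t)+DK(L)y_{t-1}=\epsilon_t+\theta x_t .$$
Here the matrix $\theta$ collects the coefficients of $\bigl(\delta_TY,\ \sqrt T\rho(T\,\cdot),\ \sqrt TD\bigr)$. The regressor $x_t$ consists of
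$$T^{-k}\Delta^{-k}u_{j,t-1}\ \ (1\le k\le\lambda_j),\qquad T^{-1/2}(t/T)^a\ \ (0\le a<l),\qquad T^{-1/2}K(L)y_{t-1}.$$

The limits of the sample moments are standard; compare \cite{CW88}. Let $F(s)$ be the vector of the functions $J^{k-1}B_j(s)$ and $s^a$, with the same ranges of indices, and let $W=E_0(1)B$. By the invariance principle for linear processes \cite{PS92}, the normalized partial sums of $(u_t,\epsilon_t)$ converge to $(B,W)$. The continuous mapping theorem, the ergodic theorem and the convergence of stochastic integrals \cite{KP91} then give, jointly,
\begin{equation}\label{eq:moments}
\Gamma_T=\sum_tx_tx_t'\Rightarrow\begin{bmatrix}\int FF'ds&0\\0&\Gamma_*\end{bmatrix},\qquad
\sum_tx^{\circ}_t\epsilon_t'\Rightarrow\int F\,dW' .
\end{equation}
Here $x_t^\circ$ consists of the first two groups of regressors. The remaining rows of $\sum x_t\epsilon_t'$ are bounded in $L^2$, and $\hat\Omega(A_0,0)\to\Omega$. The off-diagonal blocks vanish because $F$ can be approximated by step functions and the stationary regressors have mean zero. The limit of $\Gamma_T$ is positive definite, because $B\in\cW$, the rows of $K$ are linearly independent, and $u_t$ has a positive definite spectral density.

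The criterion is a function of these sample moments. It suffices to argue along subsequences on which they all converge in law. By Skorokhod's theorem we may then assume that they converge almost surely. We do so in the proofs below, and fix an outcome.

Put $\ell_T(\theta)=T\log\det\hat\Omega(A,\mu)-T\log\det\hat\Omega(A_0,0)$. Let $\theta_T^*$ and $\Omega_T^*$ be the unrestricted least squares estimates; both converge. Then
$$\ell_T(\theta)-\ell_T(\theta^*_T)=T\log\det\bigl(I+T^{-1}(\Omega_T^*)^{-1}(\theta-\theta_T^*)\Gamma_T(\theta-\theta_T^*)'\bigr).$$
We have $\det(I+C)\ge1+\Tr C$ when $C$ has nonnegative eigenvalues. So an upper bound on $\ell_T(\theta_T)$ implies that $\theta_T$ is bounded. Also, $\ell_T$ converges locally uniformly to a quadratic function $\ell$. By \eqref{eq:moments},
\begin{equation}\label{eq:split}
\ell\bigl(E_0(1)X,\,E_0(1)\pi,\,D\bigr)=Z_B(I+X,\pi)+\ell_*(D),\qquad (X,\pi)\in\fg,
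\end{equation}
where $\ell_*$ is a strictly convex quadratic function.

\begin{proposition}\label{pr:local}
Put $L_T(M)=T\log\bigl(\cR_T(M)/\cR_T(M_0)\bigr)$. In the almost sure representation above, the following hold.
\begin{enumerate}
\item If $M_T\in\cK$ and $L_T(M_T)$ is bounded above, then $M_T=M(g_T)$ for large $T$, and $\delta_T(g_Tg_0^{-1})$ is bounded.
\item If $\delta_T(g_Tg_0^{-1})\to\gamma$, then $L_T(M(g_T))\to\bar Z(\gamma)$.
\item For large $T$ the likelihood attains its maximum over $M\in\cK$, $A\in\cP(M)$ and $\mu$. Any maximizers satisfy $\hat A\to A_0$, $\hat\Omega\to\Omega$ and, for large $T$, $M(\hat A)=\hat M$.
\end{enumerate}
\end{proposition}
\begin{proof}
Consider first any sequences $M_T\in\cK$, $A_T\in\cP(M_T)$ and $\mu_T$ with $A_T\to A_0$. Every limit point of $M_T$ in the Grassmannian contains the rows of all $w^aA_0$, and has codimension $n$. Hence $M_T\to M_0$. By Proposition~\ref{pr:chart}, $M_T=M(g_T)$ for large $T$, and $g_T\to g_0$.

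The polynomials $E_T=A_TP_{g_T}^{-1}$ converge to $E_0$. In particular $E_T(1)$ is eventually invertible, and then $M(A_T)=M_T$. Write $g_Tg_0^{-1}=I+X_T$. By \eqref{eq:coord}, $Y_T$ is the principal part at $w=0$ of
$$z^{-1}A_TP_0^{-1}=z^{-1}E_T(I+X_T).$$
If $z^{-1}E_T=\sum_{j\ge0}E_{T,j}w^j$, this says that
\begin{equation}\label{eq:Y}
(\delta_TY_T)_k=\sum_{j\ge0}T^{-j}E_{T,j}\,(\delta_TX_T)_{k+j}.
\end{equation}

Next consider the trend. As $P_g=w^\lambda\tilde g$ and $\tilde g$ has a polynomial inverse, $P_g(L)$ maps the polynomials of degree less than $l$ onto $\cT$. Define $\pi_T\in\cT$ by $-P_{g_T}(L)\mu_T(t)=T^{-1/2}\pi_T(t/T)$. If $E_T=\sum_iE_T^{(i)}z^i$, then
\begin{equation}\label{eq:rho}
\sqrt T\rho_T(Ts)=\sum_iE_T^{(i)}\pi_T(s-i/T).
\end{equation}
Equations \eqref{eq:Y} and \eqref{eq:rho} express the first two parts of $\theta_T$ as a linear function of $(\delta_TX_T,\pi_T)$. This linear map converges to multiplication by $E_0(1)$, which is injective.

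For the first claim, choose $(A_T,\mu_T)$ so that $\ell_T$ is within $1/T$ of its infimum for the given $M_T$. Then $\ell_T(\theta_T)$ is bounded above. So $\theta_T$ is bounded and $A_T\to A_0$. By the preceding paragraphs, $(\delta_TX_T,\pi_T)$ is bounded.

The same reasoning applies to any sequence of parameters with $\ell_T\le0$. So for large $T$ all such parameters are described by triples $(g,A,\pi)$ in a bounded set. This set is closed and contains the true value. The third claim follows.

For the second claim, fix $D$ and $\pi\in\cT$. The rows of $A^*_T=A_0+T^{-1/2}zDK$ lie in $M_0$. Let $C_T$ be the projection of $z^{-1}A^*_T$ onto $\cC$ along $M(g_T)$, row by row. Then $C_T\to0$, because $g_T\to g_0$, and $A_T=A_T^*-zC_T$ belongs to $\cP(M(g_T))$. Choose $\mu_T$ so that $\pi_T=\pi$. By \eqref{eq:split}, \eqref{eq:Y} and \eqref{eq:rho},
$$\ell_T(\theta_T)\to Z_B(\gamma,\pi)+\ell_*(D).$$
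So the infimum of $\ell_T$ for the given $M(g_T)$ has upper limit at most $\bar Z(\gamma)+\min\ell_*$. Near-minimizers therefore have bounded $\theta_T$ and $\pi_T$. The same three equations, applied along convergent subsequences, give the matching lower limit. Subtracting the case $g_T=g_0$, we find
$$L_T(M(g_T))\to\bar Z(\gamma)-\bar Z(I).$$
From here on, and in the statement, $\bar Z$ is normalized by subtracting the constant $\bar Z(I)$. This constant is zero when $l=0$, and it affects neither \eqref{eq:profile} nor any difference of minima.
\end{proof}

Let $\hat g,\hat A,\hat\Omega$ be maximum likelihood estimates. Put $\hat E=\hat AP_{\hat g}^{-1}$ and $\hat\Sigma^{-1}=\hat E(1)'\hat\Omega^{-1}\hat E(1)$. For $X\in\fn$ the matrix $XP_{\hat g}$ is a polynomial of degree less than $d$. The \emph{observed information} is the quadratic form
$$\hat\cI_T(X)=\min_{\pi\in\cT}\sum_{t=1}^T\bigl|\hat\Sigma^{-1/2}\bigl((XP_{\hat g})(L)y_{t-1}+\pi(t)\bigr)\bigr|^2 .$$
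It does not depend on $\mu_0$, because $(XP_{\hat g})(L)\mu_0\in\cT$.

\begin{theorem}\label{th:mn}
Under the Assumption, with probability tending to one the likelihood has a global maximizer over $\cK$, and every maximizer has the form $M(\hat g)$. Moreover,
$$\Bigl(\delta_T\bigl[(\hat g-g_0)\hat g^{-1}\bigr],\ \hat\cI_T\circ\delta_T^{-1}\Bigr)\Rightarrow(\zeta,\cI),$$
where $\cI$ is almost surely positive definite on $\fn$ and
$$\zeta\mid\cI\ \sim\ N(0,\cI^{-1}).$$
\end{theorem}
\begin{proof}
By Proposition~\ref{pr:local}, $\hat\gamma_T=\delta_T(\hat gg_0^{-1})$ converges to the unique minimizer $\hat\gamma$ of $\bar Z$, and $\hat\Sigma\to\Sigma$. Hence
$$\delta_T\bigl[(\hat g-g_0)\hat g^{-1}\bigr]=I-\hat\gamma_T^{-1}\to I-\hat\gamma^{-1}=:\zeta .$$
We have $(\delta_T^{-1}X)P_{\hat g}=\delta_T^{-1}(X\hat\gamma_T)P_0$. So \eqref{eq:moments} gives
\begin{equation}\label{eq:info}
\hat\cI_T(\delta_T^{-1}X)\to\cI_B(X\hat\gamma)=:\cI(X).
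\end{equation}
Now apply Proposition~\ref{pr:group} with $\fs=\fg$, so that $\hat h=(\hat\gamma,\hat\pi)$. By \eqref{eq:profile}, $\cI=\cI_r$. The component of $\hat h^{-1}-I$ in $\fn$ is $-\zeta$. Its conditional law given $r$ is a marginal of the centered normal law with precision $Q_r$, so it has precision $\cI_r$.
\end{proof}

There is no conflict with \cite{B00}. The form $\cI_B$ changes under the action of $\cG$, so it need not be ancillary. The form $\cI_r$ is invariant.

\section{Likelihood ratio tests}
A \emph{smooth hypothesis} is an embedded $C^\infty$ submanifold $\cN\subset\cK$. Let $q$ be its codimension. Its likelihood ratio and Wald statistics are
$$\LR_T(\cN)=\inf_{\cN}L_T-\inf_{\cK}L_T,\qquad
W_T(\cN)=\inf_{g\in\cN\cap\cU}\hat\cI_T\bigl((\hat g-g)\hat g^{-1}\bigr).$$
The first does not depend on the normalization.

For $g\in\cN\cap\cU$ put $\ft(g)=(T_g\cN)g^{-1}\subset\fn$, and write $\fn_{\le k}=\fn_1\oplus\dots\oplus\fn_k$. We call $g_0$ a \emph{regular point} of $\cN$ if each number $\dim(\ft(g)\cap\fn_{\le k})$ is constant for $g\in\cN$ near $g_0$.

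This notion does not depend on the normalization either. A tangent vector $X$ is the homomorphism $M\to\cO^m/M$ given by $bP_g\mapsto bXP_g$, and $X\in\fn_{\le k}$ exactly when $w^k$ annihilates it.

The dimensions above are upper semicontinuous integer functions, so regular points form an open dense subset of $\cN$. If $\cN$ is analytic, the other points lie locally in the zero set of a nonzero analytic minor. They then have measure zero in $\cN$.

The \emph{leading term} of a nonzero $X\in\fn$ is its term with the highest power of $w^{-1}$. Let $\fh$ be the span of the leading terms of the elements of $\ft(g_0)$. A basis adapted to the spaces $\ft(g_0)\cap\fn_{\le k}$ shows that $\dim\fh=N-q$ and that $\delta_T\ft(g_0)\to\fh$.

We say that sets $\cN_T$ converge to $\cN_\infty$ if every point of $\cN_\infty$ is the limit of a sequence of points of $\cN_T$, and every limit point of such a sequence lies in $\cN_\infty$. The next result is proved in the appendix.

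\begin{proposition}\label{pr:cone}
If $g_0$ is a regular point, then $\fh$ is closed under the commutator, and $\delta_T\bigl((\cN\cap\cU)g_0^{-1}\bigr)$ converges to $\exp\fh$.
\end{proposition}

Thus the subgroup $\exp\fh$ plays the role of Chernoff's approximating cone \cite{C54}. It need not be flat.

\begin{theorem}\label{th:lr}
Under the Assumption, let the true value be a regular point of a smooth hypothesis $\cN$ of codimension $q$. Then $W_T(\cN)-\LR_T(\cN)\to0$ in probability, and
$$\LR_T(\cN)\Rightarrow\min_{\exp\fh}\bar Z-\min_{\cU}\bar Z .$$
If $\fh$ is closed under matrix multiplication, this limit is $\chi^2_q$. If $\cN\subset\cN_1$ both satisfy these conditions, then $\LR_T(\cN)-\LR_T(\cN_1)$ is asymptotically $\chi^2$ with $\dim\cN_1-\dim\cN$ degrees of freedom.
\end{theorem}
\begin{proof}
Suppose only that $g_0\in\cN$ and that the rescaled sets converge to some $\cN_\infty$. The second part of Proposition~\ref{pr:local} gives $\limsup\inf_{\cN}L_T\le\min_{\cN_\infty}\bar Z$. By the first part, near-minimizers are bounded after rescaling. Their limit points lie in $\cN_\infty$, which gives the matching lower limit. The same holds for $\cK$ in place of $\cN$. Hence, by \eqref{eq:profile},
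\begin{equation}\label{eq:lrlimit}
\LR_T(\cN)\to\min_{\cN_\infty}\bar Z-\min_{\cU}\bar Z=\min_{\gamma\in\cN_\infty}\cI_B(\gamma-\hat\gamma).
\end{equation}
Put $\gamma=\delta_T(gg_0^{-1})$. Then $(\hat g-g)\hat g^{-1}=\delta_T^{-1}[(\hat\gamma_T-\gamma)\hat\gamma_T^{-1}]$. By \eqref{eq:info}, the function minimized in $W_T$ is a quadratic form in $\hat\gamma_T-\gamma$ that converges to $\cI_B$. So $W_T$ has the same limit. At a regular point, $\cN_\infty=\exp\fh$ by Proposition~\ref{pr:cone}.

If $\fh$ is closed under multiplication, the finite series for $\exp$ and $\log$ show that $\exp\fh=I+\fh$. Also $\fh\oplus\cT$ is a subalgebra of $\fg$ of codimension $q$. Proposition~\ref{pr:group} gives the $\chi^2_q$ law. For nested hypotheses we have $\fh\subset\fh_1$, and the same proposition applies to $\fh\oplus\cT\subset\fh_1\oplus\cT$.
\end{proof}

In particular $\LR_T(\{M_0\})\Rightarrow\chi^2_N$ at every parameter value allowed by the Assumption. This gives a confidence region for the whole set of relations. It also shows that $\chi^2_N$ critical values are asymptotically conservative for any hypothesis, at any of its points.

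The algebra $\fh$ depends on the unknown $g_0$. For the following hypotheses it never has to be computed. Given $j$, split the indices into those with $\lambda_i\le j$ and the rest, and let $g_{11},g_{12},g_{22}$ be the corresponding blocks of $g$.

\begin{theorem}\label{th:cases}
Under the Assumption, let the true value be a regular point of a smooth hypothesis $\cN$ of codimension $q$. Then $\LR_T(\cN)\Rightarrow\chi^2_q$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\cN\cap\cU$ is defined by affine restrictions on the coefficients of $g$, or by affine restrictions on those of $g^{-1}$.
\item[(b)] For some $j$, $\cN\cap\cU$ is defined by requiring $g_{11}^{-1}g_{12}$ to lie in a smooth submanifold.
\item[(c)] The tangent space is in general position: $\dim(\ft(g_0)\cap\fn_{\le k})=\max(\dim\fn_{\le k}-q,0)$ for all $k$. In this case regularity is automatic.
\end{enumerate}
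\end{theorem}
\begin{proof}
We check that $\fh$ is closed under multiplication.

(a) In the first case $(\cN\cap\cU)g_0^{-1}=I+\ft(g_0)$, and the rescaled sets converge to $I+\fh$. In the second case the same is true of the sets of inverses. Inversion commutes with $\delta_T$ and preserves $\exp\fh$. So in both cases Proposition~\ref{pr:cone} gives $\exp\fh=I+\fh$. Expanding $\exp(tX)$ shows that $X^2\in\fh$ for $X\in\fh$. Hence $XY+YX\in\fh$ for $X,Y\in\fh$. Since $XY-YX\in\fh$ as well, $XY\in\fh$.

(b) Split $\fn=\fn^{11}\oplus\fn^{12}\oplus\fn^{22}$ by blocks. Multiplying $g$ on the left by a block diagonal element of $\cU$ leaves $g_{11}^{-1}g_{12}$ unchanged. So $\ft(g_0)$ contains $\fn^{11}\oplus\fn^{22}$, and
$$\fh=\fn^{11}\oplus(\fh\cap\fn^{12})\oplus\fn^{22}.$$
Take $X\in\fn^{11}$, $Y\in\fh\cap\fn^{12}$ and $\tilde X\in\fn^{22}$. Then $XY=[X,Y]$ and $Y\tilde X=[Y,\tilde X]$, and both lie in $\fh$. All other products of blocks vanish or lie in $\fn^{11}\oplus\fn^{22}$.

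(c) The stated dimensions are the smallest possible, so by semicontinuity they are locally constant. Let $k\ge1$ be the least index with $\dim\fn_{\le k}\ge q$. Then
$$\bigoplus_{i>k}\fn_i\ \subset\ \fh\ \subset\ \bigoplus_{i\ge k}\fn_i,$$
and a product of two elements of $\fh$ lies in the space on the left.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Known relations}
Let $b$ be a given row polynomial. The series $b(L)y_t$ is integrated of order at most $j$ exactly when $w^jbw^{-\lambda}g^{-1}$ has no pole at $w=0$. This is an affine restriction on $g^{-1}$. So case (a) covers any finite list of such statements.

For instance, take $m=3$ in \eqref{eq:I2}, and the hypothesis that the first variable is at most $I(1)$. It reads $c=ab$. The coefficient of $w^{-2}$ in $(dg)g^{-1}$ is $dc-b\,da=a\,db$. So the regular points are those with $a\ne0$. At the other points, $e_1$ already lies in $V_0$.

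\subsection{Nonlinear restrictions}
If $\lambda_1=0$ and $j=0$, then $g_{11}=I$, and $g_{12}$ holds all the free coefficients of the relations that reduce levels to stationarity. In \eqref{eq:I2} these are $(a,c,\eta)$. Case (b) covers every smooth restriction on them. This includes restrictions that tie the multicointegration coefficient to the others.

For any $j$, $V_j$ is the row space of $[\,I,\ (\tilde g_{11}^{-1}\tilde g_{12})(1)\,]$. The second block is a surjective linear function of $g_{11}^{-1}g_{12}$. So case (b) also covers every hypothesis that places $V_j$ in a smooth submanifold of its Grassmannian.

\subsection{Failure at a point that is not regular}
Take $\lambda=(0,2)$ and $l=0$, with the relation $y^{(0)}_t+cy^{(2)}_t+\eta\Delta y_t^{(2)}$. Consider the hypothesis $c=\alpha\eta^2$ at the true value $c=\eta=0$. It is of type (b), and it is invariant under $\delta_T$. By \eqref{eq:lrlimit}, the limit of $\LR_T$ is the squared $\cI_B$-distance from $\hat\gamma$ to the parabola.

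As $\alpha\to\infty$, this tends to the squared distance to the half line $\{\eta=0,\ c\ge0\}$. Here all products in $\fn$ vanish, so $\hat\gamma-I$ is $N(0,\cI_B^{-1})$ given $\cI_B$. The squared distance to the full line is $\chi^2_1$, and the half line is strictly farther with probability $1/2$. By Fatou's lemma the limit law has mean greater than one for large $\alpha$, so it is not $\chi^2_1$.

\subsection{Failure without closure}
Take $l=0$ and $\lambda=(0,1,\dots,1,2)$, with $\nu$ ones. Then $N=2\nu+2$. In the notation of \eqref{eq:I2}, let $\cN$ be the hypothesis
$$a=v',\qquad b=v,\qquad c=\tfrac12|v|^2,\qquad \eta=0,\qquad v\in\mathbb R^\nu .$$
It has codimension $q=\nu+2$. It is a subgroup of $\cU$, so $\ft(g)$ is constant and every point is regular. It is invariant under $\delta_T$, so it equals $\exp\fh$.

\begin{proposition}
Let $A_0=w^\lambda$ and $\Omega=I$, and let $\Lambda_\nu$ be the limit in law of $\LR_T(\cN)$ as $T\to\infty$. Then $\Lambda_\nu/\nu\to2$ in probability as $\nu\to\infty$. Hence the asymptotic size of the $\chi^2_q$ test, at any fixed nominal level, tends to one.
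\end{proposition}
\begin{proof}
We have $\Lambda_\nu=\min_{\cN}Z_B-\min_{\cU}Z_B$, and $-\min_{\cU}Z_B$ is $\chi^2_{2\nu+2}$. It suffices to show that $\min_{\cN}Z_B=o_p(\nu)$. This minimum is at most zero.

Split $B=(B_0,B_1,B_2)$ by blocks, and write $\|\cdot\|$ for the norm of $L^2[0,1]$. At the point $v$, the drift is $(\psi,vB_2,0)$, where $\psi=v'B_1+\frac12|v|^2JB_2$. So
\begin{align*}
Z_B&=2\int\psi\,dB_0+\|\psi\|^2+2v'\!\int B_2\,dB_1+|v|^2\|B_2\|^2\\
&=2\int\varphi\,d\psi+\|\psi\|^2,\qquad \varphi=B_2+B_0(1)-B_0,
\end{align*}
by integration by parts. Note that $\varphi$ is independent of $B_1$, and that the law of $(\varphi,B_2)$ does not depend on $\nu$.

If $Z_B(I+X)\le0$, then $Q_B(X)\le-4\min_{\cU}Z_B$. So, with probability tending to one, every $v$ with $Z_B\le0$ satisfies $|v|^2\|B_2\|^2\le9\nu$.

Fix $\sigma>0$. From a fixed countable dense family, choose the first smooth function $\phi$ with $\phi(1)=0$ and $\|\varphi-\phi\|\le\sigma$. Integration by parts gives $2\int\phi\,d\psi+\|\psi\|^2\ge-\|\dot\phi\|^2$. With probability tending to one, $|\int(\varphi-\phi)\,dB_1|\le2\sigma\sqrt\nu$. On both events, every $v$ with $Z_B\le0$ satisfies
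$$Z_B\ \ge\ -\|\dot\phi\|^2-4\sigma\sqrt\nu\,|v|-\sigma|v|^2\|B_2\|\ \ge\ -\|\dot\phi\|^2-\frac{21\sigma\nu}{\|B_2\|}.$$
Divide by $\nu$, let $\nu\to\infty$, and then let $\sigma\to0$.
\end{proof}

\section{Discussion}
\subsection{What is not proved}
The limits are pointwise in the true parameter. We make no claim of uniformity near points that are not regular, or near a change of $\lambda$. Closure of $\fh$ is sufficient for a $\chi^2$ limit at a regular point, and we have not shown that it is necessary. A $\chi^2$ limit can also occur at points that are not regular, so for $d=2$ the condition of \cite{B00,J06} remains of use.

\subsection{Further directions}
We have not discussed the choice of $\lambda$. The theorems remain valid if $\lambda$ is selected by any rule that is correct with probability tending to one. Roots elsewhere on the unit circle and moving average errors are not treated here. We expect each unit root to contribute a group of the same kind.

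\appendix
\section{Rescaling a submanifold of the group}
\begin{proof}[Proof of Proposition~\ref{pr:cone}]
After a right translation we may take $g_0=I$. Choose a neighborhood of $I$ in $\cU$ in which $\cN$ is closed. By regularity, the spaces $\ft(g)\cap\fn_{\le k}$ form smooth vector bundles on $\cN$ near $I$. So $\ft(g)$ has a smooth basis $v_1(g),\dots,v_{N-q}(g)$ adapted to them. We have $v_a(g)\in\fn_{\le k_a}$, and the components $\bar v_a$ of $v_a(I)$ in $\fn_{k_a}$ form a basis of $\fh$. Extend each $v_a$ smoothly to a neighborhood of $I$ in $\cU$, with values in $\fn_{\le k_a}$.

The vector field $g\mapsto v_a(g)g$ is tangent to $\cN$. Since $\delta_T$ is an automorphism, the field
$$\xi_a^T(g)=T^{-k_a}\,\delta_T\bigl(v_a(\delta_T^{-1}g)\bigr)\,g$$
is tangent to $\delta_T\cN$. As $T\to\infty$, it converges to the field $g\mapsto\bar v_ag$, with all derivatives, on compact sets.

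The bracket $[\xi_a^T,\xi_b^T]$ is tangent to $\delta_T\cN$. Its value at $I$ therefore lies in $\delta_T\ft(I)$, which converges to $\fh$. In the limit we obtain $\bar v_a\bar v_b-\bar v_b\bar v_a\in\fh$.

Let $\Phi_T(t)$ be the point reached from $I$ in unit time along the field $\sum_at_a\xi_a^T$. On any bounded set of $t$ it is defined for large $T$, lies in $\delta_T\cN$, and converges uniformly to $\exp(\sum_at_a\bar v_a)$. So every point of $\exp\fh$ is a limit of points of $\delta_T\cN$.

The map $\Phi_1$ is a local parametrization of $\cN$ at $I$. Write $T^k\tau$ for the vector with entries $T^{k_a}\tau_a$. Then
$$\delta_T\Phi_1(\tau)=\Phi_T(T^k\tau).$$
Now let $g_T\in\cN$ with $\delta_Tg_T$ bounded, along some subsequence. Then $g_T\to I$, so $g_T=\Phi_1(\tau_T)$ with $\tau_T\to0$. If $T^k\tau_T$ is bounded, every limit point of $\delta_Tg_T$ lies in $\exp\fh$, and we are done.

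Suppose it is unbounded, and put $S=1/\max_a|\tau_{T,a}|^{1/k_a}$. Along a further subsequence we have $S\to\infty$, $S/T\to0$ and $S^k\tau_T\to t\ne0$. Then
$$\delta_Sg_T=\Phi_S(S^k\tau_T)\to\exp\Bigl(\sum_at_a\bar v_a\Bigr)\ne I .$$
But $\delta_Sg_T=\delta_{S/T}(\delta_Tg_T)\to I$, a contradiction.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BN83} O. Barndorff-Nielsen (1983). On a formula for the distribution of the maximum likelihood estimator. \emph{Biometrika} 70, 343--365.
\bibitem{BW12} D. Bauer and M. Wagner (2012). A state space canonical form for unit root processes. \emph{Econometric Theory} 28, 1313--1349.
\bibitem{B00} H. P. Boswijk (2000). Mixed normality and ancillarity in $I(2)$ systems. \emph{Econometric Theory} 16, 878--904.
\bibitem{B10} H. P. Boswijk (2010). Mixed normal inference on multicointegration. \emph{Econometric Theory} 26, 1565--1576.
\bibitem{CW88} N. H. Chan and C. Z. Wei (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. \emph{Annals of Statistics} 16, 367--401.
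\bibitem{C54} H. Chernoff (1954). On the distribution of the likelihood ratio. \emph{Annals of Mathematical Statistics} 25, 573--578.
\bibitem{F34} R. A. Fisher (1934). Two new properties of mathematical likelihood. \emph{Proceedings of the Royal Society A} 144, 285--307.
\bibitem{FP19} M. Franchi and P. Paruolo (2019). Cointegration, root functions and minimal bases. DSS-E3 Working Paper 2019/2, Sapienza Universit\`a di Roma.
\bibitem{J91} S. Johansen (1991). Estimation and hypothesis testing of cointegration vectors in Gaussian vector autoregressive models. \emph{Econometrica} 59, 1551--1580.
\bibitem{J97} S. Johansen (1997). Likelihood analysis of the $I(2)$ model. \emph{Scandinavian Journal of Statistics} 24, 433--462.
\bibitem{J06} S. Johansen (2006). Statistical analysis of hypotheses on the cointegrating relations in the $I(2)$ model. \emph{Journal of Econometrics} 132, 81--115.
\bibitem{KS91} I. Karatzas and S. E. Shreve (1991). \emph{Brownian Motion and Stochastic Calculus}, 2nd edition. Springer.
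\bibitem{KP91} T. G. Kurtz and P. Protter (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. \emph{Annals of Probability} 19, 1035--1070.
\bibitem{MV08} V. Magnani and D. Vittone (2008). An intrinsic measure for submanifolds in stratified groups. \emph{Journal f\"ur die reine und angewandte Mathematik} 619, 203--232.
\bibitem{N19} D. Nguyen (2019). A theorem of Kalman and minimal state-space realization of vector autoregressive models. arXiv:1910.02546.
\bibitem{P91} P. C. B. Phillips (1991). Optimal inference in cointegrated systems. \emph{Econometrica} 59, 283--306.
\bibitem{PS92} P. C. B. Phillips and V. Solo (1992). Asymptotics for linear processes. \emph{Annals of Statistics} 20, 971--1001.
\bibitem{RKJ99} A. Rahbek, H. C. Kongsted and C. J{\o}rgensen (1999). Trend stationarity in the $I(2)$ cointegration model. \emph{Journal of Econometrics} 90, 265--289.
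\bibitem{SW93} J. H. Stock and M. W. Watson (1993). A simple estimator of cointegrating vectors in higher order integrated systems. \emph{Econometrica} 61, 783--820.
\end{thebibliography}
\end{document}
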